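# Short proofs of the tests for excess information in parametric linear optimization

Claude

*Autonomous unpublished manuscript*

Let an arbitrary family of linear inequalities in $\mathbb{R}^n$ define a linear optimization problem whose cost vector is a parameter. Goberna, Jornet and Molina determined when one constraint, or the corresponding variable of Haar's dual, can be deleted without changing the optimal values or the optimal sets. They also determined when the variable is extraneous or strongly extraneous, and when the constraint is nonessential. This paper gives short, self-contained proofs of these characterizations and of the implications that they established between them, under no additional assumption. The dual results follow from one exchange identity and the sign of one multiplier. If every finite subsystem is consistent, each dual property says that the right-hand side of the constraint lies in a certain interval, in its closure, or in its interior.

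Key Words: redundancy, extraneous variables, Haar's dual, linear programming, linear semi-infinite programming.

Mathematics Subject Classifications: 90C34; 90C05

## 1 Introduction

Fix a system $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ in $\mathbb{R}^n$, with $|T|\ge 2$, and an index $s\in T$. The set $T$ may be infinite and $\sigma$ may be inconsistent. Each $c\in\mathbb{R}^n$ gives a pair of problems

$$P(c):\quad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

$$D(c):\quad \sup\ \Psi(\lambda):=\sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad \sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\in\mathbb{R}^{(T)}_+ .$$

Here $\mathbb{R}^{(T)}$ is the space of finitely supported real functions on $T$, and $\mathbb{R}_+^{(T)}$ is its nonnegative cone. The feasible set, optimal set and value are written $F$, $F^*(c)$, $v(c)$ for $P(c)$, and $\Lambda(c)$, $\Lambda^*(c)$, $v^D(c)$ for $D(c)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

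Deleting constraint $s$ leaves a system $\sigma_s$, whose associated objects carry the subscript $s$. Its dual solutions are extended by zero, so that

$$\Lambda_s(c)=\{\lambda\in\Lambda(c)\mid\lambda_s=0\}.$$

Put $H_s=\{x\mid a_s'x=b_s\}$, and let $\operatorname{extr}$ denote the set of extreme points. Following [4], the index $s$ is called

- *redundant* if $F_s=F$;
- *PVS* or *POS* (superfluous for the primal value or optimal set) if $v_s=v$ or $F_s^*=F^*$, respectively;
- *DVS* or *DOS* (superfluous for the dual value or optimal set) if $v^D_s=v^D$ or $\Lambda_s^*=\Lambda^*$, respectively;
- *extraneous* if every solvable $D(c)$ has an optimal solution with $\lambda_s=0$;
- *strongly extraneous* if $\lambda_s=0$ for every optimal solution of every $D(c)$;
- *nonessential* if $(\operatorname{extr}F^*(c))\cap H_s=\emptyset$ for every $c$.

The main result of Goberna, Jornet and Molina [4] is the characterization of these eight properties. It is stated there in six parts, Propositions 3.1, 4.1, 5.1, 5.2, 5.4 and 6.1. These are contained, in that order, in Propositions 3.1, 4.1, 5.2, 5.1, 5.3 and 6.1 below. We also recover the implications between the properties proved in [4], and collect them in Section 7.

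The proofs compare $b_s$ with the values achievable in the single problem $D_s(a_s)$. What matters is whether $b_s$ can be exceeded, reached, or only approached.

**Example 1.1** Take $n=1$ and let constraint $s$ be $x\ge0$. If $\sigma_s=\{x\ge1\}$, then $s$ is DOS. If $\sigma_s=\{x\ge0\}$, then $s$ is extraneous but not DOS. If $\sigma_s=\{x\ge-1/k,\ k=1,2,\dots\}$, then $s$ is DVS but not extraneous.

The study of redundancy goes back to Boot [1] and to Charnes, Cooper and Thompson [2]. Extraneous variables come from [2], and strongly extraneous ones from [5]. For finite systems, Wets and Witzgall [7] and Dulá [3] related redundancy to minimal generating sets of cones, the latter through the optimal value function. For arbitrary $T$, the only earlier proof known to us is that of [4].

Two ideas used here are already in [4]: testing at $c=a_s$, and the classical replacement of a column by a combination of the others. The simplification comes from using tests that compare $D_s(a_s)$ with the number $b_s$ throughout, and from arranging the equivalences in short cycles. Specifically:

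- The coefficient analyses of [4, Lemma 2.1, Propositions 5.3 and 5.5(i)] are replaced by one sign check, in Proposition 5.1.
- The four substitution computations of [4, Propositions 4.1, 5.1 and 5.2] are replaced by Lemma 2.2.
- The implications between the dual properties are read off from the tests.
- The consistency cases and the supporting hyperplane in [4, Proposition 3.1] are not needed, nor is the representation theorem used in [4, Proposition 5.5].

## 2 Preliminaries

We use three textbook facts.

**(F1)** A finite system $\{a_i'x\ge b_i\}$ is inconsistent if and only if there are $d_i\ge0$ with $\sum d_ia_i=0_n$ and $\sum d_ib_i>0$ [6, Theorem 22.1]. An equation counts as two inequalities, so its multiplier may have either sign.

**(F2)** If a point of $\mathbb{R}^m$ lies outside a nonempty closed convex cone, some linear functional is nonnegative on the cone and negative at the point [6, Corollary 11.7.1].

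**(F3)** A nonempty closed convex subset of $\mathbb{R}^n$ has an extreme point if and only if it contains no line [6, Theorem 8.3 and Corollary 18.5.3].

Only (F1) is needed for the four dual characterizations.

A system is *strongly inconsistent* if some finite subsystem is inconsistent. The index $s$ is *nonbinding* if $F\cap H_s=\emptyset$, and *strongly redundant* if $\sigma_s\cup\{a_s'x=b_s\}$ is strongly inconsistent. We use both terms whether or not $\sigma$ is consistent.

Writing $\operatorname{cone}$ for the set of finite nonnegative combinations, put

$$K=\operatorname{cone}\{(a_t,b_t),\ t\in T;\ (0_n,-1)\},\qquad M_s=\operatorname{cone}\{a_t,\ t\ne s\},$$

and let $K_s$ be the cone $K$ of $\sigma_s$. By (F1), $\sigma$ is strongly inconsistent exactly when $(0_n,1)\in K$. The tests involve the intervals

$$
\begin{aligned}
I_s&:=\{\alpha\mid(a_s,\alpha)\in K\}=\{\alpha\mid \alpha\le\Psi(\mu)\text{ for some }\mu\in\Lambda(a_s)\},\\
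J_s&:=\{\alpha\mid(a_s,\alpha)\in K_s\}=\{\alpha\mid \alpha\le\Psi(\mu)\text{ for some }\mu\in\Lambda_s(a_s)\}.
\end{aligned}\tag{1}
$$

Thus $\sup I_s=v^D(a_s)$ and $\sup J_s=v_s^D(a_s)$, and each supremum is attained exactly when the corresponding problem is solvable. Also, $J_s\neq\emptyset$ exactly when $a_s\in M_s$.

Let $e\in\mathbb{R}^{(T)}$ equal $1$ at $s$ and $0$ elsewhere. Then

$$e\in\Lambda(a_s),\qquad \Psi(e)=b_s\in I_s.\tag{2}$$

**Lemma 2.1** *If $\sigma$ is strongly inconsistent, every feasible $D(c)$ is unbounded, so no $D(c)$ is solvable. Otherwise $D(0_n)$ is solvable. The same holds for $\sigma_s$ and $D_s$.*

*Proof.* By (F1), strong inconsistency means that $\Psi(d)>0$ for some $d\in\Lambda(0_n)$. Any positive multiple of such a $d$ can be added to any feasible solution. If there is no such $d$, the zero function solves $D(0_n)$. ■

**Lemma 2.2** *If $\lambda\in\Lambda(c)$ and $\mu\in\Lambda_s(a_s)$, then $\hat\lambda:=\lambda+\lambda_s(\mu-e)$ belongs to $\Lambda_s(c)$, and*

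$$\Psi(\hat\lambda)=\Psi(\lambda)+\lambda_s\big(\Psi(\mu)-b_s\big).\tag{3}$$

*Proof.* Both $\lambda-\lambda_se$ and $\lambda_s\mu$ are nonnegative and vanish at $s$. The rest follows from (2) by linearity. ■

## 3 Superfluity for the primal mappings

**Proposition 3.1** *These conditions are equivalent:*

(i) *$s$ is redundant.*

(ii) *$s$ is PVS.*

(iii) *$s$ is POS.*

(iv) *The closure $\operatorname{cl}K_s$ contains $(a_s,b_s)$ or $(0_n,1)$.*

*Proof.* Clearly (i) implies (ii) and (iii). At $c=0_n$, (iii) reads $F_s=F$. At $c=a_s$, (ii) gives $v_s(a_s)=v(a_s)\ge b_s$, so every point of $F_s$ lies in $F$. Hence (i)–(iii) are equivalent.

If $x\in F_s\setminus F$, the functional $(a,b)\mapsto a'x-b$ is nonnegative on $\operatorname{cl}K_s$ and negative at both points in (iv), so (iv) fails.

Conversely, suppose that (iv) fails. By (F2) there are linear functionals $f,g$, nonnegative on $K_s$, with $f(a_s,b_s)<0$ and $g(0_n,1)<0$. Since $(0_n,-1)\in K_s$, we have $f(0_n,1)\le0$. So $f+\varepsilon g$ is negative at both points for small $\varepsilon>0$. A positive multiple of it has the form $(a,b)\mapsto a'x-b$, and then $x\in F_s\setminus F$. ■

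## 4 Superfluity for the dual value

**Proposition 4.1** *These conditions are equivalent:*

(i) *$s$ is DVS.*

(ii) *$v_s^D(a_s)=v^D(a_s)\ne-\infty$.*

(iii) *$a_s\in M_s$ and $\sup J_s=\sup I_s$.*

(iv) *$\sup J_s\ge b_s$.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) are immediate from (1) and (2).

(iv) ⇒ (i) Given $\lambda\in\Lambda(c)$ and $\varepsilon>0$, choose $\mu\in\Lambda_s(a_s)$ with $\Psi(\mu)\ge b_s-\varepsilon$. By (3), $v_s^D(c)\ge\Psi(\lambda)-\lambda_s\varepsilon$. Letting $\varepsilon\to0$ and then taking the supremum over $\lambda$ gives $v_s^D(c)\ge v^D(c)$. The reverse inequality holds because $\Lambda_s(c)\subset\Lambda(c)$. ■

Condition (iv) occurs as an intermediate step in the proof of [4, Proposition 4.1]. Used as a test, it gives [4, Corollary 4.1 and Proposition 4.2] at once.

**Corollary 4.1** *If $s$ is DVS, then $a_s\in M_s$ and $s$ is redundant. If $a_s\in M_s$ and $\sigma_s$ is strongly inconsistent, then $s$ is DVS.*

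*Proof.* For $x\in F_s$ and $\mu\in\Lambda_s(a_s)$ we have $a_s'x=\sum_t\mu_ta_t'x\ge\Psi(\mu)$. Hence $a_s'x\ge\sup J_s$ on $F_s$, and the first claim follows from (iii) and (iv). Under the hypotheses of the second, Lemma 2.1 gives $\sup J_s=+\infty$. ■

## 5 Extraneous and nonessential indices

**Proposition 5.1** *These conditions are equivalent:*

(i) *$s$ is strongly extraneous.*

(ii) *$\sup I_s>b_s$.*

(iii) *$s$ is strongly redundant.*

(iv) *$\sigma$ is strongly inconsistent or $\sup J_s>b_s$.*

*Proof.* By (F1), condition (iii) says that some $d\in\mathbb{R}^{(T)}$ satisfies

$$\sum_{t\in T}d_ta_t=0_n,\qquad\Psi(d)>0,\qquad d_t\ge0\ \text{ for } t\ne s.\tag{4}$$

(i) ⇒ (ii) Since $e_s=1$, the feasible solution $e$ of $D(a_s)$ is not optimal.

(ii) ⇒ (iii) Choose $\mu\in\Lambda(a_s)$ with $\Psi(\mu)>b_s$. Then $d=\mu-e$ satisfies (4).

(iii) ⇒ (iv) Take $d$ as in (4). If $d_s\ge0$, then $\sigma$ is strongly inconsistent by (F1). If $d_s<0$, then $e+d/|d_s|$ belongs to $\Lambda_s(a_s)$ and has value greater than $b_s$.

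(iv) ⇒ (i) If $\sigma$ is strongly inconsistent, (i) holds vacuously by Lemma 2.1. Otherwise choose $\mu\in\Lambda_s(a_s)$ with $\Psi(\mu)>b_s$. By (3), no $\lambda\in\Lambda(c)$ with $\lambda_s>0$ is optimal. ■

**Proposition 5.2** *These conditions are equivalent:*

(i) *$s$ is extraneous.*

(ii) *Whenever $D(a_s)$ is solvable, so is $D_s(a_s)$, with the same value.*

(iii) *Whenever $I_s$ has a maximum, $I_s=J_s$.*

(iv) *$\sigma$ is strongly inconsistent or $b_s\in J_s$.*

*Proof.* (i) ⇒ (ii) An optimal solution of $D(a_s)$ that vanishes at $s$ also solves $D_s(a_s)$.

(ii) ⇒ (iii) If $I_s$ has a maximum, then (1) and (ii) show that both intervals equal $]-\infty,v^D(a_s)]$.

(iii) ⇒ (iv) If $\sup I_s>b_s$, apply Proposition 5.1. Otherwise $b_s=\max I_s$ by (2), so $b_s\in I_s=J_s$.

(iv) ⇒ (i) If $\sigma$ is strongly inconsistent, (i) holds vacuously. Otherwise choose $\mu\in\Lambda_s(a_s)$ with $\Psi(\mu)\ge b_s$. By Lemma 2.2, if $\lambda$ solves $D(c)$, so does $\hat\lambda$, and $\hat\lambda_s=0$. ■

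The next statement contains [4, Corollaries 5.1 and 5.2, Proposition 5.3]. Closedness of $K_s$ is the Farkas–Minkowski condition used there.

**Corollary 5.1**

(i) *If $(a_s,b_s)\in K_s$, then $s$ is extraneous.*

(ii) *If $s$ is redundant and $K_s$ is closed, then $s$ is extraneous. If moreover $\sigma_s$ is consistent, then $(a_s,b_s)\in K_s$.*

(iii) *Suppose that $\sigma$ is not strongly inconsistent. If $s$ is extraneous, and in particular if it is strongly extraneous, then $\sup J_s\ge b_s$ and $s$ is DVS.*

*Proof.* The hypothesis of (i) says that $b_s\in J_s$. Under that of (ii), Proposition 3.1 shows that $b_s\in J_s$ or that $\sigma_s$, and hence $\sigma$, is strongly inconsistent. So Proposition 5.2 gives (i) and (ii). In (iii) it gives $b_s\in J_s$, and Proposition 4.1 applies. ■

Together with Proposition 5.1, the following result contains [4, Propositions 5.4 and 5.5].

**Proposition 5.3**

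(i) *$s$ is nonessential if and only if $(\operatorname{extr}F)\cap H_s=\emptyset$. In particular, it is nonessential when $F=\emptyset$.*

(ii) *If $s$ is strongly extraneous, it is nonbinding.*

(iii) *If $s$ is nonbinding, it is nonessential. It is then also redundant, provided $F\neq\emptyset$.*

(iv) *When $\operatorname{extr}F\ne\emptyset$, a nonessential $s$ is nonbinding.*

*Proof.* (i) Each $F^*(c)$ is a face of $F$, so $\operatorname{extr}F^*(c)\subset\operatorname{extr}F$. Equality holds at $c=0_n$.

(ii) By Proposition 5.1, the system $\sigma_s\cup\{a_s'x=b_s\}$, which defines $F\cap H_s$, is inconsistent.

(iii) The first claim follows from (i). For the second, a segment from a point of $F$ to a point of $F_s\setminus F$ would meet $F\cap H_s$.

(iv) By (F3), $F$ contains no line. If $F\cap H_s$ were nonempty, it would equal $F^*(a_s)$ and would have an extreme point by (F3). This is impossible when $s$ is nonessential. ■

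## 6 Superfluity for the dual optimal set

**Proposition 6.1**

(i) *For strongly inconsistent $\sigma$, these conditions are equivalent: $s$ is DOS; no $D_s(c)$ is solvable; $\sigma_s$ is strongly inconsistent.*

(ii) *A DOS index is strongly extraneous. The two properties coincide when $\sigma$ is not strongly inconsistent.*

(iii) *For any $\sigma$, $s$ is DOS if and only if $\sigma_s$ is strongly inconsistent or $\sup J_s>b_s$.*

*Proof.* Part (i) is Lemma 2.1, applied to $\sigma$ and to $\sigma_s$. Next, for any $\sigma$,

$$\sup J_s>b_s\ \Longrightarrow\ s\text{ is DOS}\ \Longrightarrow\ s\text{ is strongly extraneous}.\tag{5}$$

Indeed, if $\sup J_s>b_s$, then $s$ is DVS and strongly extraneous by Propositions 4.1 and 5.1. These two properties give, respectively, the two equalities

$$\Lambda_s^*(c)=\{\lambda\in\Lambda^*(c)\mid\lambda_s=0\}=\Lambda^*(c).$$

The second implication in (5) holds because the members of $\Lambda^*_s(c)$ vanish at $s$.

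If $\sigma$ is not strongly inconsistent, then neither is $\sigma_s$, and Proposition 5.1 makes the three conditions in (5) equivalent. This proves (ii), and also (iii) in that case. If $\sigma$ is strongly inconsistent, (iii) follows from (i) and the first implication in (5). ■

## 7 Conclusion

The following tests have been proved for every system $\sigma$ in $\mathbb{R}^n$, finite or infinite, consistent or not.

| Property of $s$ | Necessary and sufficient condition |
|---|---|
| redundant, PVS, POS | $(a_s,b_s)\in\operatorname{cl}K_s$ or $(0_n,1)\in\operatorname{cl}K_s$ |
| DVS | $b_s\in\operatorname{cl}J_s$ |
| extraneous | $b_s\in J_s$, or $\sigma$ is strongly inconsistent |
| strongly extraneous, strongly redundant | $b_s\in\operatorname{int}J_s$, or $\sigma$ is strongly inconsistent |
| DOS | $b_s\in\operatorname{int}J_s$, or $\sigma_s$ is strongly inconsistent |
| nonessential | $(\operatorname{extr}F)\cap H_s=\emptyset$ |

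The implications obtained along the way are

$$\text{DOS}\Rightarrow\text{strongly extraneous}\Rightarrow\text{extraneous}\overset{(a)}{\Rightarrow}\text{DVS}\Rightarrow\text{redundant}\overset{(b)}{\Rightarrow}\text{extraneous},$$

$$\text{strongly extraneous}\Rightarrow\text{nonbinding}\Rightarrow\text{nonessential}\overset{(c)}{\Rightarrow}\text{nonbinding},$$

$$\text{strongly extraneous}\overset{(a)}{\Rightarrow}\text{DOS},\qquad\text{nonbinding}\overset{(d)}{\Rightarrow}\text{redundant}.$$

The labels stand for these hypotheses: (a) $\sigma$ is not strongly inconsistent; (b) $K_s$ is closed; (c) $F$ is nonempty and contains no line; (d) $\sigma$ is consistent.

Finally, let $T$ be finite and $\sigma$ consistent. Then $K_s$ is finitely generated and hence closed [6, Theorem 19.1], and nonbinding means the same as strongly redundant. The implications therefore close up into the two classes of equivalent properties found in [4]. One consists of redundant, PVS, POS, DVS and extraneous. The other consists of DOS, strongly extraneous, strongly redundant and nonbinding, and it includes nonessential when $F$ contains no line.
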